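# Sharp Minimax Conditions for Ridge Regression Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Casella studied adaptive generalized ridge estimators whose shrinkage is governed by a bounded nondecreasing function $r$. He gave a bound on $r$ that was stated to be sufficient for minimaxity and, when the variance is known, necessary. We show that both assertions, as they appear in his 1977 report, fail for some designs, and we give sharp replacements.

Our main theorem is an explicit sufficient condition for such estimators in dimension $p\ge3$. It requires no smoothness of $r$ and holds for every spherically symmetric error density with finite variance. For constant $r$ and normal errors with known variance, the condition becomes necessary when one of its arguments is shifted by 6.

From it we obtain, for every design, the largest limit that $r$ can have in a minimax estimator. We also determine exactly the designs for which Casella's known-variance characterization is true, and we extend it on those designs to unknown variance. His bound is sufficient for all designs and all residual degrees of freedom if and only if $p\le 11$. It is always sufficient after multiplication by $0.8053\ldots$, and no larger universal factor works.

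## 1. Introduction

The ridge estimator of Hoerl and Kennard (1970) was designed to stabilize least squares. Once the ridge constants are allowed to depend on the data, one can also ask that the estimator be minimax. Consider the model

$$Y=Z\beta+\varepsilon,$$

where $Z$ is $n\times p$ of rank $p\ge3$, the errors are for the moment independent $N(0,\sigma^2)$, and the loss is $\sigma^{-2}(\delta-\beta)'Q(\delta-\beta)$ with $Q$ positive definite. Let $\hat\beta$ be the least squares estimator and $s$ the residual sum of squares, on $m=n-p\ge1$ degrees of freedom. Choose $M$ and a diagonal $D$ with $M'M=Q$ and $M'D^{-1}M=Z'Z$. We study the estimators

$$\Big(Z'Z+\frac{r(t)}{t}M'AM\Big)^{-1}Z'Y,\qquad t=\frac{\hat\beta'Z'Z\hat\beta}{s},\tag{1.1}$$

where $A=\operatorname{diag}(a_1,\dots,a_p)$, all $a_i>0$, and $r\ge0$. We call the pair $(A,D)$ the design.

Thisted (1976) and Strawderman (1978) found minimax estimators of ridge type. The most general claim for (1.1) is that of Casella (1977, 1980). His Theorem 4.1 asserts minimaxity when $r$ is nondecreasing, $r(t)/t$ is nonincreasing, two conditions on $r'$ and $r''$ hold, and

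$$(m+2)\,r(t)\le\rho_C:=\frac{2(\operatorname{tr}AD^2-2\lambda_{\max}AD^2)}{\lambda_{\max}A^2D^3}.\tag{1.2}$$

His Theorem 5.1 asserts that for known variance the corresponding bound $r\le\rho_C$ is necessary and sufficient. Theorem numbers refer to the 1977 report; we have not compared the wording of the journal version.

Later work includes Casella (1985), on condition numbers, and Maruyama and Strawderman (2005), who proved minimaxity under spherically symmetric errors. In the estimators of the latter paper, the fractions by which the coordinates are shrunk stand in fixed ratios. In (1.1) these ratios vary with the data, unless $a_id_i$ is constant. The constant case goes back to Bock (1975).

The variation matters. Take $p=19$, $D=\operatorname{diag}(36,1,\dots,1)$, $A=D^{-3/2}$ and $r\equiv24/(m+2)$. All the hypotheses of Casella's Theorem 4.1 hold, yet the estimator is not minimax for any $m$ (Section 5). In high dimensions, an estimator satisfying (1.2) can have risk about 25% above that of least squares.

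The earlier proof looks for points at which all derivatives of a risk bound with respect to the squared coordinates of the mean vanish. However, the maximum over a sphere is attained on a coordinate axis, where they need not vanish. The proof of necessity, for its part, assumes that $AD^2$ and $A^2D^3$ have their largest entries in the same position.

We work directly on the coordinate axes. There $p-1$ coordinates have mean zero, and a second integration by parts in those coordinates gives a bound that is accurate for every design.

Section 2 fixes notation. Section 3 gives necessary conditions, among them the correct tail bound. Section 4 contains the main theorem and the explicit bounds that follow from it. Section 5 gives necessary and sufficient conditions and shows that the constants are sharp. Section 6 returns to the conditioning problem. Elementary inequalities are collected in the Appendix.

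## 2. The Canonical Problem

Put $X=M\hat\beta$ and $\theta=M\beta$, and rescale the ridge function by

$$v=(m+2)t,\qquad \rho(v)=(m+2)r(t),\qquad b_i=b_i(v)=a_id_i\rho(v).$$

Then (1.1) becomes

$$\delta_i=(1-\phi_i)X_i,\qquad \phi_i=\frac{b_i}{b_i+v},\tag{2.1}$$

with loss $\sigma^{-2}|\delta-\theta|^2$. Let $\Delta$ be the risk of $\delta$ minus the risk of $X$. Under normal errors $X$ is minimax with constant risk, so $\delta$ is minimax if and only if $\Delta\le0$ everywhere.

Write $U=D^{-1/2}X/\sigma$, $\mu=D^{-1/2}\theta/\sigma$, $\nu=|\mu|^2$ and $W=s/\{(m+2)\sigma^2\}$, so that $v=|U|^2/W$. We include the case of known variance as $m=\infty$. There $\sigma=1$, $W=1$, $v=X'D^{-1}X$ and $\rho=r$, which is the estimator of Casella's Theorem 5.1. Unless stated otherwise, $1\le m\le\infty$.

For finite $m$ we also allow $\varepsilon/\sigma$ to have any spherically symmetric density with finite second moment. Then $s=\sigma^2|\zeta|^2$ with $\zeta\in\mathbb R^m$, and $(U,\zeta)$ has a density

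$$f(|U-\mu|^2+|\zeta|^2).\tag{2.2}$$

The word *minimax* on its own refers to normal errors. We call $\delta$ *robustly minimax* if $\Delta\le0$ everywhere under every such density. For $m=\infty$ the two terms mean the same thing.

The following quantities are used throughout:

$$q=p-2,\qquad w_i=\frac{a_id_i^2}{\operatorname{tr}AD^2},\qquad \bar b=\sum_iw_ib_i,\qquad \kappa_i=\tfrac12w_i(b_i+4),$$

$$\tau_1=\frac{\operatorname{tr}AD^2}{\lambda_{\max}AD^2},\qquad \tau_2=\frac{\operatorname{tr}A^2D^3}{\lambda_{\max}A^2D^3},\qquad B=2(\tau_1-2),\qquad \eta=1-\frac2{\tau_1}=\frac B{B+4},$$

$$\rho_T=\min_k\frac{2(\operatorname{tr}AD^2-2a_kd_k^2)}{a_k^2d_k^3}.\tag{2.3}$$

Note that $\tau_1,\tau_2\le p$, and that $\rho(v)\le\rho_T$ if and only if $\kappa_k\le1$ for all $k$. Both $\rho_C$ and $\rho_T$ are positive exactly when $\tau_1>2$. In that case $\rho_C\le\rho_T$, with equality if and only if

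$$\text{some index maximizes both }a_id_i^2\text{ and }a_i^2d_i^3.\tag{2.4}$$

For $b\ge0$ and $v>0$ define

$$L(b,v)=\frac{b(b+4)}{(b+v)^2},\qquad g(v,b)=\frac{v+b/2}{(v+b)^2},\qquad h(b,v)=2b\,g(v,b).$$

With $\phi=b/(b+v)$ we have $L=\phi^2-4\,\partial\phi/\partial v$ and $h=2\phi-\phi^2$. The function $g$ is decreasing in both arguments and convex in $b$.

The first lemma rests on a familiar property of equivariant estimators; see Bock (1975) and De Luca and Magnus (2021).

**Lemma 2.1.** *Under (2.2), $\Delta\le0$ everywhere if and only if $\Delta\le0$ at the points $\mu=\sqrt\nu\,e_k$, for $\nu\ge0$ and $1\le k\le p$.*

*Proof.* We have $\Delta=\sum d_i\Delta_i$, where

$$\Delta_i=E\{\phi_i^2U_i^2-2\phi_iU_i(U_i-\mu_i)\}.\tag{2.5}$$

For bounded $H(v)$, orthogonal invariance gives $E[HUU']=\alpha_1I+\alpha_2\mu\mu'$ and $E[HU]=\alpha_3\mu$, with coefficients depending on $\mu$ only through $\nu$. For fixed $\nu$, therefore, $\Delta$ is affine in $(\mu_1^2,\dots,\mu_p^2)$, and it is largest at a vertex of the simplex. ∎

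## 3. Tail Minimax Conditions

In this section the errors are normal. Let $E_l$ denote expectation when $V=|U|^2$ is given the $\chi^2_l$ distribution with noncentrality $\nu$ (mean $l+\nu$), independently of $W$. Put $\gamma=m/(m+2)$, with $\gamma=1$ for $m=\infty$. Then

$$EW=EW^2=\gamma,\qquad EW^3=\gamma\Big(1+\frac2{m+2}\Big).$$

At $\mu=\sqrt\nu\,e_k$, (2.5) and Lemma A.1(a) give

$$\Delta=d_k\nu\{E_{p+4}\phi_k^2+2E_{p+2}\phi_k-2E_{p+4}\phi_k\}-\sum_id_iE_{p+2}(2\phi_i-\phi_i^2).\tag{3.1}$$

We first let $\nu\to\infty$, in the spirit of the tail minimaxity of Berger (1976). Averaging over $\nu$ removes the need for conditions on derivatives.

**Theorem 3.1.** *Let $\rho$ be bounded and measurable, with $\rho(v)\to\rho_\infty>0$ as $v\to\infty$. If $\delta$ is minimax, then $\rho_\infty\le\rho_T$.*

*Proof.* In this proof put $b_i=a_id_i\rho_\infty$. For $l\ge5$ we have $\nu/V\to1$ in $L^2$ under $E_l$, and $\nu\phi_i$ is at most a constant times $W\nu/V$. Hence

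$$\nu E_l\phi_i\to\gamma b_i,\qquad \nu^2E_l\phi_i^2\to\gamma b_i^2.$$

Let $\varphi(\nu)=E_{p+2}\phi_k$. By Lemma A.1(b), the braces in (3.1) equal $E_{p+4}\phi_k^2-4\varphi'(\nu)$. Also

$$\int_1^\Lambda\nu\varphi'\,d\nu=\big[\nu\varphi\big]_1^\Lambda-\int_1^\Lambda\varphi\,d\nu=-(\gamma b_k+o(1))\log\Lambda .$$

It follows that

$$\frac1{\log\Lambda}\int_1^\Lambda\Delta\,d\nu\longrightarrow\gamma\Big\{d_kb_k(b_k+4)-2\sum_id_ib_i\Big\}.$$

Minimaxity makes this limit nonpositive for each $k$, which says that $\rho_\infty\le\rho_T$. ∎

Now let $\rho$ be a positive constant. Conditioning on $W$ and applying Lemma A.1(b) to (3.1), we get

$$\Delta=d_k\nu E_{p+4}L(b_kW,V)-\sum_id_iE_{p+2}h(b_iW,V).\tag{3.2}$$

**Theorem 3.2.** *Let $\rho$ be a positive constant, and consider the condition*

$$d_k(v-q)\,E\,L(b_kW,v+c)\le\sum_id_i\,E\,h(b_iW,v)\qquad\text{for all }k\text{ and all }v>q.\tag{3.3}$$

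*With $c=0$ it is sufficient for minimaxity. With $c=6$ it is necessary.*

*Proof.* Write $L=L(b_kW,V)$ and let a prime denote $\partial/\partial V$. Lemma A.1(a) and (b) give

$$\nu E_{p+4}L=E_p[VL]-pE_{p+2}L=E_{p+2}[(V-p-2)L-2VL']\le E_{p+2}[(V-q)L],$$

because $-VL'\le2L$. Inserting this in (3.2) and integrating first over $W$ proves sufficiency, by Lemma 2.1.

For necessity, put $v=\nu+q$. Apply Jensen's inequality to $L$, which is convex in $V$, and apply Lemma A.1(c) to $h$. This gives

$$\Delta\ge d_k(v-q)\,E\,L(b_kW,v+6)-\sum_id_i\,E\,h(b_iW,v).\tag{3.4}$$

If $\delta$ is minimax, the right side is nonpositive. ∎

The left sides of the two conditions differ by a factor of at most $(1+6/q)^2$, whatever $A$, $D$ and $m$ may be.

When $\rho=\rho_T$, the term of order $1/\nu$ in (3.2) vanishes on some axis, and the next term decides the sign. Write (3.2) as $\Delta=(\sum d_ib_i)J_k(\nu)$, where

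$$J_k(\nu)=\nu w_kE_{p+4}\frac{W(b_kW+4)}{(b_kW+V)^2}-2\sum_iw_iE_{p+2}[W g(V,b_iW)].$$

By dominated convergence, $J_k(\nu)$ is continuous in $(w,b)$ for probability vectors $w$ and $b_i\ge0$. Zero values of $b_i$ are allowed here.

**Lemma 3.1.** *If $\kappa_k=1$ and*

$$3\bar b>4b_k+2q+\frac{8b_k^2}{(m+2)(b_k+4)},\tag{3.5}$$

*then $J_k(\nu)>0$ for all large $\nu$.*

*Proof.* Use $(x+V)^{-2}\ge V^{-2}-2xV^{-3}$ and Lemma A.1(d). Up to $o(\nu^{-2})$, the first term of $J_k$ is at least

$$w_kE\Big[W(b_kW+4)\Big(\frac1\nu-\frac{2(q+b_kW)}{\nu^2}\Big)\Big]=\gamma\Big[\frac2\nu-\frac1{\nu^2}\Big\{4q+4b_k+\frac{8b_k^2}{(m+2)(b_k+4)}\Big\}\Big].$$

Next, $2g(v,x)\le2/v-3x/v^2+4x^2/v^3$. By Lemma A.1(c), the term subtracted in $J_k$ is therefore at most

$$\gamma\Big[\frac2\nu-\frac{2q+3\bar b}{\nu^2}\Big]+O(\nu^{-3}).$$

The difference is positive for large $\nu$ by (3.5). ∎

## 4. Sufficient Conditions for Minimaxity

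The main theorem shows that the known-variance form of (3.3), with $c=0$, may be applied pointwise to a variable $\rho$. It then works for all degrees of freedom and all spherically symmetric errors.

**Theorem 4.1.** *Let $p\ge3$, and let $\rho\ge0$ be bounded and nondecreasing. Suppose that, for every $k$ and every $v>p-2$,*

$$d_k\,\frac{b_k(b_k+4)(v-p+2)}{(b_k+v)^2}\le\sum_{i=1}^pd_i\,\frac{b_i(b_i+2v)}{(b_i+v)^2},\qquad b_i=a_id_i\rho(v).\tag{4.1}$$

*Then $\delta$ is robustly minimax. Moreover, (4.1) is implied by*

$$\kappa_k\,\frac{v-q}{(v+b_k)^2}\le g(v,\bar b).\tag{4.2}$$

*Proof.* Condition (4.1) is trivial where $\rho(v)=0$. Elsewhere, dividing it by $2\sum d_ib_i$ gives (4.2) with $\sum w_ig(v,b_i)$ on the right. The last assertion thus follows from the convexity of $g$ in $b$.

Let $\mu=\sqrt\nu\,e_k$ and fix $j\ne k$. We shall prove that

$$\Delta\le E\Big[U_j^2\Big\{d_k(v-q)_+L(b_k,v)-\sum_id_ih(b_i,v)\Big\}\Big]\tag{4.3}$$

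for every bounded nondecreasing $\rho$. The theorem then follows from Lemma 2.1.

*Reductions.* The functions $\phi_i$, $h$ and $vL$ are bounded in terms of $\sup\rho$, and $v$ has a continuous distribution. So both sides of (4.3) are continuous under bounded almost everywhere convergence of $\rho$. We may therefore assume that $\rho$ is continuously differentiable, zero near $0$, and constant near $\infty$. The case $m=\infty$ follows from the normal case with finite $m$, since $W\to1$ in probability as $m\to\infty$. So let $m$ be finite.

*Two identities.* Put $F(x)=\frac12\int_x^\infty f$. Let $E^*$ denote integration against $F(|U-\mu|^2+|\zeta|^2)$, which is a finite measure by the second moment assumption. Put $T_i=U_i^2/W$, so that $\sum T_i=v$.

Let $H(v)$ be locally Lipschitz and zero near $0$, with $H=O(v^{-1})$ and $H'=O(v^{-2})$ at infinity. Since $\partial F(|x|^2)/\partial x_i=-x_if(|x|^2)$, integration by parts gives

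$$E[(U_i-\mu_i)U_iH]=E^*[H+2T_iH'],\tag{4.4}$$

$$E[U_i^2H]=E^*\Big[T_i\Big\{H-\frac{2\,(v^2H)'}{(m+2)v}\Big\}\Big].$$

The second identity comes from taking the divergence in $\zeta$ of $U_i^2H\zeta/|\zeta|^2$. These are the standard identities for spherical laws; compare (A.1) and (A.2) of Maruyama and Strawderman (2005). All the integrands under $E^*$ are bounded. The second identity shows that

$$E[U_i^2H]\le E^*[T_iH]\qquad\text{whenever }v^2H\text{ is nondecreasing.}\tag{4.5}$$

*The coordinate $k$.* Write $\phi$, $L$ and $h$ for their values at $(b_k(v),v)$, and set

$$L^+=\max(L,3\phi/v),\qquad L^-=\min(L,1),\qquad P=vL^+-2\phi .$$

Since $b_k(v)$ is nondecreasing, Lemma A.2(a) shows that $v\phi$, $vP$ and $v^2L^-$ are nondecreasing in $v$. Also $\phi'\ge-b_k/(b_k+v)^2$.

Apply (4.5) with $H=\phi^2$ and (4.4) with $H=\phi$ in (2.5). This gives

$$\Delta_k\le E^*[T_kL-2\phi]\le E^*[T_kL^+-2\phi]=E^*[P]-(p-1)E^*[T_jL^+].$$

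The last step uses $T_k=v-\sum_{i\ne k}T_i$ and the symmetry of the coordinates other than $k$.

Since $\mu_j=0$, (4.4) gives $E^*[P]=E[U_j^2P]-2E^*[T_jP']$. Since $vP$ is nondecreasing, $-P'\le P/v=L^+-2\phi/v$. Hence

$$\Delta_k\le E[U_j^2P]-E^*\big[T_j\{4\phi/v+(p-3)L^+\}\big].$$

Replace $L^+$ by the smaller $L^-$ in the last term, and apply (4.5) with $H=4\phi/v+(p-3)L^-$. By Lemma A.2(b),

$$\Delta_k\le E\big[U_j^2\{P-4\phi/v-(p-3)L^-\}\big]\le E\big[U_j^2\{(v-q)_+L-h\}\big].$$

*The other coordinates.* For $i\ne k$ we have $\mu_i=0$. So (2.5) and symmetry give $\Delta_i=-E[U_j^2h(b_i,v)]$. Multiplying by $d_i$ and summing over all coordinates proves (4.3). ∎

We now turn (4.2) into explicit bounds. The first shows that the tail bound $\rho_T$ is attainable for every design.

**Theorem 4.2.** *Let $\tau_1>2$ and $v_0=3(p-2)/\eta$. If $\rho$ is nondecreasing and*

$$0\le\rho(v)\le\rho_T\max\Big\{\frac13,\ \frac v{v+v_0}\Big\}\qquad\text{for all }v>0,$$

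*then $\delta$ is robustly minimax.*

*Proof.* Fix $v>q$ and put $\xi=\rho(v)/\rho_T\le1$. By (2.3), $w_kb_k\le\xi(2-4w_k)$ for every $k$. Summing over $k$ gives $\bar b\le2\xi q$. Since $w_k\le1/\tau_1$, we also get $\kappa_k\le1-(1-\xi)\eta$.

By convexity, $g(v,\bar b)\ge(v-3\bar b/2)/v^2\ge(v-3\xi q)/v^2$. So (4.2) holds if $\kappa_k(v-q)\le v-3\xi q$, and for this it is enough that

$$(1-\xi)\eta(v-q)\ge(3\xi-1)q .$$

This is clear if $\xi\le1/3$. If $\xi\le v/(v+v_0)$, it follows from $(1-\xi)\eta v\ge3\xi q$ and $(1-\xi)\eta q\le q$. ∎

The second bound concerns $\rho_C$. Define

$$G(x)=\frac{1+x/2}{(1+x)^2},\qquad c_*=\min_{x>0}\Big\{\frac x2+G(x)\Big\}=0.8053\ldots$$

The minimum is attained at $x_*=0.5213\ldots$, where $z=1+x_*$ solves $z^3=z+2$.

**Theorem 4.3.** *Let $\tau_1>2$, and let $\rho\ge0$ be nondecreasing. Then $\delta$ is robustly minimax in each of the following cases.*

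*(a) $\rho\le\rho_C$ and*

$$(\tau_1-2)(3\tau_2-4\tau_1)\le(p-2)\tau_1.\tag{4.6}$$

*Condition (4.6) holds for every design if $p\le11$.*

*(b) $\rho\le c_*\rho_C$.*

*Proof.* Suppose that $\rho\le c\rho_C$ with $c\le1$. Then $w_k\le2/(B+4)$ and $w_kb_k\le2cB/(B+4)$. It follows that

$$\kappa_k\le\frac{\min(b_k,cB)+4}{B+4},\qquad \bar b\le\frac{cB\tau_2}{\tau_1}\le2c\eta p\le2q .\tag{4.7}$$

(a) Take $c=1$ and $y=B\tau_2/\tau_1$. Condition (4.6) says that $3y\le4B+2q$. So Lemma A.3 gives $(v-q)/(v+B)^2\le g(v,y)$ for all $v>q$. If $q\ge4$, then (4.2) follows from (4.7) and Lemma A.4. If $q\le3$, it follows from (4.7) and Lemma A.5.

Since $\tau_2\le p$, condition (4.6) holds whenever $4\tau_1^2-(2p+10)\tau_1+6p\ge0$. This quadratic in $\tau_1$ has discriminant $4(p^2-14p+25)$, which is negative for $3\le p\le11$.

(b) Take $c=c_*$ and $y=2c\eta p$. By (a) we may assume that $q\ge4$. By (4.7) and Lemma A.4, it suffices to prove

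$$\{1-(1-c)\eta\}\frac{v-q}{(v+cB)^2}\le g(v,y)\qquad(v>q).\tag{4.8}$$

Note that $B=4\eta/(1-\eta)$. If $c\eta\le1/3$, then $3y-4cB\le c\eta(6p-16)<2q$, and Lemma A.3 gives (4.8).

If $c\eta>1/3$, then $cB>2$. Put $u=(v+2)/p>1$. Then

$$\frac{v-q}{(v+cB)^2}\le\frac{u-1}{pu^2},\qquad g(v,y)\ge g(v+2,y)=\frac{g(u,2c\eta)}p,$$

and (4.8) follows from Lemma A.6. ∎

## 5. Necessary and Sufficient Conditions

If $\tau_1\le2$, Theorem 3.1 shows that $\rho\equiv0$ is the only bounded nondecreasing function giving a minimax estimator. We assume from now on that $\tau_1>2$.

Theorems 3.1 and 4.2 combine into a characterization valid for every such design. It applies to ridge functions that do not rise too quickly.

**Theorem 5.1.** *Let $\rho\ge0$ be nondecreasing with limit $\rho_\infty\in(0,\infty)$, and suppose that $\rho(v)\le\rho_\infty\max\{1/3,\,v/(v+v_0)\}$ for all $v$. Then $\delta$ is minimax if and only if $\rho_\infty\le\rho_T$, and in that case it is robustly minimax.*

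In particular, $\rho_T$ is the largest limit that the ridge function of a minimax estimator can have, among bounded functions with a limit. The next theorem removes the restriction on the rise of $\rho$ and identifies the designs for which (1.2) is the exact answer.

**Theorem 5.2.**

*(a) Suppose that (2.4) and (4.6) hold. For every $m$ and every bounded nondecreasing $\rho\ge0$, the estimator $\delta$ is minimax if and only if $\rho\le\rho_C$, and in that case it is robustly minimax.*

*(b) Suppose that (2.4) fails. For every $m$, the function $\rho(v)=\rho_Tv/(v+v_0)$ gives a minimax estimator, although $\sup\rho>\rho_C$.*

*(c) Suppose that (2.4) holds and (4.6) fails. Then $\rho\equiv\rho_C$ does not give a minimax estimator when $m=\infty$ or $m$ is sufficiently large.*

*Proof.* Under (2.4) we have $\rho_T=\rho_C$, so (a) follows from Theorems 3.1 and 4.3(a). Part (b) follows from Theorem 4.2.

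For (c), let $k$ be the index in (2.4). At $\rho\equiv\rho_C$ we have $\kappa_k=1$, $b_k=B$ and $\bar b=B\tau_2/\tau_1$. Failure of (4.6) means that $3\bar b>4b_k+2q$. So (3.5) holds for $m=\infty$ and for all large $m$, and Lemma 3.1 applies. ∎

The functions in (b) and (c) satisfy Casella's regularity conditions. His Theorem 5.1 is therefore true for a design with $\tau_1>2$ if and only if (2.4) and (4.6) both hold.

By Theorems 3.1, 4.2 and 4.3, the supremum of the bounds under which every nondecreasing $\rho$ is minimax lies between $\max(\rho_T/3,\,c_*\rho_C)$ and $\rho_T$. Theorem 5.2(a) shows that the upper end is attained. We now show that the constants $11$, $c_*$ and $1/3$ cannot be improved.

**Theorem 5.3.**

*(a) If $p\ge12$ and $m+2>162/(10p-119)$, there is a design for which $\rho\equiv\rho_C$ does not give a minimax estimator. This covers every $m$ when $p\ge18$.*

*(b) Let $m=\infty$. There are designs, one for each large $p$, with the following two properties. For each $c>c_*$, the function $\rho\equiv c\rho_C$ does not give a minimax estimator once $p$ is large enough. For $\rho\equiv\rho_C$,*

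$$\liminf_{p\to\infty}\ \sup_\theta\frac{\Delta}{\operatorname{tr}D}\ge\frac14 .$$

*(c) For every $p\ge3$, every $m$ and every $c>1/3$, there is a design for which $\rho\equiv c\rho_T$ does not give a minimax estimator. Also, for each $p\ge3$ the ratio $\rho_T/\rho_C$ is unbounded over designs.*

*Proof.* For (a) and (b), take $A=D^{-3/2}$ with $d_1>d_2=\dots=d_p$. Then $A^2D^3=I$, $\tau_2=p$, and (2.4) holds with index 1. The number $\tau_1=1+(p-1)(d_2/d_1)^{1/2}$ can be given any value in $(2,p)$.

(a) At $\rho\equiv\rho_C$ we have $\kappa_1=1$, $b_1=B$ and $\bar b=2pB/(B+4)$. Condition (3.5) becomes

$$p(B-2)>(B-1)(B+4)+\frac{2B^2}{m+2}.\tag{5.1}$$

For $B=9/2$ this reads $p>11.9+16.2/(m+2)$, which is the hypothesis.

(b) Take $\tau_1=p^{2/3}$ and $\rho\equiv c\rho_C$. As $p\to\infty$,

$$w_1\to0,\qquad b_1\sim2cp^{2/3},\qquad \kappa_1\to c,\qquad b_i\sim2cp\quad(i\ge2).$$

Hence $\operatorname{tr}D/\sum d_ib_i=\sum w_i/b_i\sim1/(2cp)$. Apply (3.4) with $k=1$ and $v=up$, where $u>1$ is fixed, and put $x=2c/u$. We obtain

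$$\liminf_{p\to\infty}\frac{\Delta}{\operatorname{tr}D}\ge4c\Big\{\frac{c(u-1)}{u^2}-g(u,2c)\Big\}=2x\Big\{c-\frac x2-G(x)\Big\}.$$

If $c>c_*$, the choice $x=x_*$ makes this positive. If $c=1$, the choice $u=2$ gives $1/4$.

(c) For $\epsilon>0$ put

$$w_1=\frac2{4+\epsilon},\qquad w_i=\frac{1-w_1}{p-1}\quad(i\ge2),\qquad b_i^0=\frac2{w_i}-4\quad(\text{all }i).$$

Take $d_i=w_i/b_i^0$ and $a_i=b_i^0/d_i$. This design has weights $w_i$ and $\rho_T=1$. For $\rho\equiv c$ it has $b_i=cb_i^0$ and $\bar b=2cq$.

As $\epsilon\to0$, the pair $(w,b)$ converges to a point with $w_1=1/2$, $b_1=0$ and $\kappa_1=1$. At this point (3.5) reads $6cq>2q$, which is true. So $J_1(\nu)>0$ there for some $\nu$. By continuity, the same holds for small $\epsilon>0$.

Finally, $\rho_C=2(1-2\max w_i)/\max(w_ib_i^0)\to0$ as $\epsilon\to0$, while $\rho_T=1$. ∎

The example in the Introduction has $p=19$, $\rho_C=24$ and $B=4$. For it, (5.1) reads $38>24+32/(m+2)$, which holds for every $m\ge1$.

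## 6. Minimaxity and Conditioning

To improve conditioning, one wants larger ridge constants in the poorly determined directions:

$$a_i\ge a_j\quad\text{whenever}\quad d_i\ge d_j.\tag{6.1}$$

For such choices the minimaxity question has a complete answer within the bounded nondecreasing class.

**Corollary 6.1.** *Suppose that one index maximizes both $a_id_i$ and $a_id_i^2$. Let $r\ge0$ be bounded, nondecreasing and not identically zero, and let $m$ be finite. Then (1.1) is minimax if and only if (1.2) holds for all $t$, and in that case it is robustly minimax. The hypothesis on the design holds under (6.1), and also for $A=D^{-\alpha}$ with $\alpha\le1$ or $\alpha\ge2$.*

*Proof.* If $\tau_1\le2$, then (1.2) fails, and the estimator is not minimax by Theorem 3.1. So let $\tau_1>2$, and let $k$ be the index in the hypothesis. For every $i$,

$$\frac{a_i^2d_i^3}{a_k^2d_k^3}\le\frac{a_id_i^2}{a_kd_k^2}\le1 .$$

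Thus (2.4) holds and $\tau_2\le\tau_1$, which implies (4.6). Now apply Theorem 5.2(a).

Under (6.1), or for $\alpha\le1$, take $k$ with $d_k$ largest. For $\alpha\ge2$, take $k$ with $d_k$ smallest. ∎

Ordinary ridge regression is the case $Q=I$ and $A=I$. With unknown variance and bounded nondecreasing $r\not\equiv0$, it is minimax exactly when

$$\sup_t r(t)\le\frac{2(\operatorname{tr}D^2-2\lambda_{\max}D^2)}{(m+2)\lambda_{\max}D^3}.$$

Under (6.1) we have $\tau_1\le\operatorname{tr}D^2/\lambda_{\max}D^2$. So if $\operatorname{tr}D^2\le2\lambda_{\max}D^2$, no nontrivial estimator in this class satisfies (6.1) and is minimax. The conflict between minimaxity and stability that Casella pointed out is therefore real, and it persists when the variance is unknown. The bound (1.2) can mislead only for compromise choices, such as $A=D^{-3/2}$, where the most strongly shrunk coordinates are not those with the largest $a_id_i^2$.

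Two finer questions remain. For designs outside Theorem 5.2(a), we have bounded the exact threshold for constant $\rho$ (Theorem 3.2) but have not found it in closed form. For $12\le p\le17$ and the values of $m$ not covered by Theorem 5.3(a), we have not determined in general whether (1.2) is sufficient for all designs.

## Appendix: Computational Lemmas

**Lemma A.1.** *Let $U\sim N_p(\mu,I)$ and $V=|U|^2$, and let $H=H(V)$ be bounded.*

*(a) $E[U_iH]=\mu_iE_{p+2}H$ and $E[U_i^2H]=E_{p+2}H+\mu_i^2E_{p+4}H$.*

*(b) $\frac{d}{d\nu}E_lH=\frac12(E_{l+2}H-E_lH)$. If $H$ has a bounded derivative, then $E_lH=E_{l+2}[H-2H']$.*

*(c) $E_{p+2}\,g(V,b)\le g(\nu+q,b)$ for every $b\ge0$.*

*(d) As $\nu\to\infty$, $\nu E_{p+4}V^{-2}=\nu^{-1}-2q\nu^{-2}+o(\nu^{-2})$ and $\nu E_{p+4}V^{-3}=\nu^{-2}+o(\nu^{-2})$.*

*Proof.* Part (a) is from Bock (1975). Under $E_l$, the variable $V$ is central $\chi^2_{l+2N}$, where $N$ is Poisson with mean $\nu/2$. Part (b) follows by differentiating the Poisson weights, and by using the relation $2f_{l+2}'=f_l-f_{l+2}$ between chi-square densities.

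For (c), note that

$$1=qE\frac1{q+2N}+\nu E\frac1{p+2N}\ge(q+\nu)E_{p+2}V^{-1}.$$

This is a known bound; see Casella and Hwang (1982). The function $x\mapsto g(1/x,b)$ equals $\{1-(1+bx)^{-2}\}/(2b)$, or $x$ if $b=0$. It is concave and increasing, so Jensen's inequality gives (c).

For (d), the two moments are the expectations of

$$\frac1{(p+2+2N)(p+2N)}\qquad\text{and}\qquad\frac1{(p+2+2N)(p+2N)(p-2+2N)}.$$

Expand these about $2N=\nu$. The variable $2N$ has mean $\nu$ and variance $2\nu$, and the event $2N<\nu/2$ has exponentially small probability. ∎

**Lemma A.2.** *For $b\ge0$ and $v>0$, let $\phi=b/(b+v)$, $L^+=\max(L,3\phi/v)$, $L^-=\min(L,1)$ and $P=vL^+-2\phi$.*

*(a) The functions $v\phi$, $vP$ and $v^2L^-$ are nondecreasing in each of $b$ and $v$.*

*(b) If $p\ge3$, then $P-4\phi/v-(p-3)L^-\le(v-q)_+L-h$.*

*Proof.* Put $\chi=v(b+4)/(b+v)$. Then $v^2L=v\phi\chi$ and $vP=v\phi\max(\chi-2,1)$. We use three equivalences:

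$$\chi\ge3\iff b(3-v)\le v,\qquad \chi\ge2\iff b(2-v)\le2v,\qquad L\le1\iff b(4-2v)\le v^2 .$$

(a) The function $v\phi$ is nondecreasing in both variables, and $\chi$ is nondecreasing in $v$. This settles monotonicity in $v$. For monotonicity in $b$, compute

$$\frac{\partial}{\partial b}\{v\phi(\chi-2)\}=\frac{2v^2(\chi-3)}{(b+v)^2},\qquad\frac{\partial}{\partial b}(v^2L)=\frac{2v^2(\chi-2)}{(b+v)^2}.$$

The first formula shows that $vP$ is nondecreasing in $b$. If $\chi<2$, then $v<2$ and $b(4-2v)>4v>v^2$, so $L>1$. The second formula therefore shows that $v^2L^-$ is nondecreasing in $b$.

(b) We have $P+h=vL^+-\phi^2$, and $(v-1)_+-(p-3)\le(v-q)_+$. So it is enough to show that

$$vL^+-\phi^2-4\phi/v\le(v-1)_+L^- .$$

Suppose that $\chi\ge3$. Then $L^+=L\le\phi^2+4\phi/v$, so the left side is at most $(v-1)L$. This suffices if $v\le1$. If $v>1$, then $b(4-2v)\le b(3-v)\le v\le v^2$, so $L=L^-$.

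Suppose that $\chi<3$. Then $v<3$, so $\phi\le L^-$. The left side is at most $\phi(3-4/v)\le\phi(v-1)$, and the claim follows. ∎

**Lemma A.3.** *If $b\ge0$, $0\le y\le2q$ and $3y\le4b+2q$, then $(v-q)/(v+b)^2\le g(v,y)$ for all $v>0$.*

*Proof.* The difference $(v+y/2)(v+b)^2-(v-q)(v+y)^2$ equals

$$(2b+q-\tfrac32y)v^2+\{b^2+by+y(2q-y)\}v+\tfrac12yb^2+qy^2,$$

and every coefficient is nonnegative. ∎

**Lemma A.4.** *Let $q\ge4$, $b_0\ge0$, $y\ge0$ and $C>0$. Suppose that*

$$\{\min(b,b_0)+4\}\frac{v-q}{(v+b)^2}\le C\,g(v,y)\qquad\text{for all }v>q$$

*holds for $b=b_0$. Then it holds for all $b\ge0$.*

*Proof.* Only $b\le b_0$ needs attention. The function $b\mapsto(b+4)/(v+b)^2$ increases up to $b=v-8$ and then decreases. So for $v\ge b_0+8$ the worst case is $b=b_0$.

For $q<v\le b_0+8$, the maximum of the left side over $b$ is $4(v-q)/v^2$ if $v\le8$, and $(v-q)/\{4(v-4)\}$ if $v\ge8$. Since $q\ge4$, this maximum is nondecreasing in $v$. The right side is decreasing in $v$. Hence the case $v=b_0+8$ implies the rest. ∎

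**Lemma A.5.** *Let $1\le q\le3$, $0<B\le2q$ and $y=2pB/(B+4)$. Then, for $b\ge0$ and $v>q$,*

$$\frac{\min(b,B)+4}{B+4}\cdot\frac{v-q}{(v+b)^2}\le g(v,y).$$

*Proof.* We may assume that $b\le B$. Put $e=7y/4$. Since $y\le2q<2v$, we have $g(v,y)\ge1/(v+e)$.

If $2b\ge e-q$, then $(v-q)(v+e)\le(v+b)^2$, and we are done. Otherwise, maximizing a quadratic in $1/(v+b)$ gives

$$\frac{(v-q)(v+e)}{(v+b)^2}\le\frac{(e+q)^2}{(e+q)^2-(e-q-2b)^2}.$$

It therefore suffices to show that

$$\Big(\frac{e-q-2b}{e+q}\Big)^2\le\frac{B-b}{B+4}\qquad\text{for }0\le b\le\frac{e-q}2 .$$

By convexity we need only check the two endpoints.

At $b=(e-q)/2$ the claim is $e-q\le2B$. This is equivalent to $2B^2+(1-\frac52q)B+4q\ge0$, and the discriminant is negative for $1\le q\le3$.

At $b=0$, put $z=e/q\in(1,7/2]$. Since $p\le3q$, we have $B/(B+4)=2e/(7p)\ge2z/21$. The function $(z-1)^2/\{z(z+1)^2\}$ increases on $(1,7/2]$, and its value at $7/2$ is $50/567<2/21$. This proves the claim. ∎

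**Lemma A.6.** *Let $c=c_*$, $0<\eta\le1$ and $u>1$. Then*

$$\{1-(1-c)\eta\}\frac{u-1}{u^2}\le g(u,2c\eta).$$

*Proof.* Put $x=2c\eta/u$ and $\omega=(1-c)/(2c)$. After multiplication by $u$, the claim becomes

$$\psi(\eta):=1+\omega x-(1-c)\eta-\frac{x}{2c\eta}\le G(x).$$

If $x\ge2c(1-c)$, then for this fixed $x$ the function $\psi$ increases on $(0,1]$. So $\psi(\eta)\le\psi(1)=c-x/2\le G(x)$, by the definition of $c_*$.

If $x<2c(1-c)$, put $z=\sqrt{\omega x}<1-c$. The arithmetic–geometric mean inequality gives $\psi(\eta)\le(1-z)^2$. Since $x\le1$, we have $G(x)\ge1/(1+5x/3)$. It remains to show that $(1-z)^2\{1+5z^2/(3\omega)\}\le1$, that is,

$$5z(1-z)^2\le3\omega(2-z).$$

On $[0,1-c]$ the left side increases and the right side decreases. At $z=1-c$ the inequality reads $10c^3\le3(1+c)$, which holds because $0.80<c<0.81$. ∎
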